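# From Certified to Constant: The Feasibility Threshold of Wasserstein Group Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributional fairness (ε-WDF) asks a deterministic, attribute-blind classifier to satisfy $m$ group constraints throughout a Wasserstein ball. Constant classifiers always comply. We determine the largest radius at which a classifier far from constant is guaranteed to comply, for features with bounded density relative to the uniform or Gaussian law. The answer is sharp simultaneously in the dimension, the number of constraints, the tolerance, the group size and the Wasserstein order. Below the threshold, every sufficiently regular fair randomized rule has an ε-WDF replacement of nearly the same accuracy. Above it, there are populations on which every ε-WDF classifier is nearly constant. The main tool is a discrepancy theorem that rounds a function to a set at an optimal cost in perimeter, with a constant independent of the dimension.

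## 1 Introduction

A fairness guarantee is useful only if it survives deployment. Ehyaei, Farnadi and Samadi (2025) formalize this requirement as ε-WDF: all $m$ group disparities of a classifier must stay below $\varepsilon$ under every law within $q$-Wasserstein distance $\delta$ of the data. They show how to audit the requirement and propose it as a training constraint.

Such a constraint is usable only if it admits classifiers that make real decisions. Their Proposition 1 asserts that a non-constant classifier is feasible at every tolerance. However, the classifier in its proof accepts all but an $\varepsilon$ fraction of the population. We ask how far this result can be strengthened. Up to what radius must some ε-WDF classifier both accept and reject a substantial share of the population?

Two demands conflict. Robustness requires a small decision boundary, since individuals near it can be moved across cheaply. Parity among many groups requires an intricate boundary, since the classifier cannot see group membership. For $d$ features and groups of mass at least $p$, we show that the conflict sets in at the radius

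$$
\delta_\star=\frac{p^{1/q}\,\varepsilon^{1+1/q}}{\kappa_d(n(m,\varepsilon))},
\qquad
n(m,\varepsilon)=\min\left\{m,\left\lceil\frac{\log(e+m\varepsilon^2)}{\varepsilon^2}\right\rceil\right\}.
\tag{1}
$$

Here $\kappa_d(n)$ is the $n$-th smallest Euclidean length, counted with multiplicity, of a nonzero vector in $\mathbb Z_{\ge0}^d$. Equivalently, $\pi^2\kappa_d(n)^2$ is the $n$-th positive Neumann eigenvalue of the unit cube. We prove the following.

- **Feasibility.** For $\delta\le c\delta_\star$, some ε-WDF classifier accepts about half of the population. More generally, randomized rules of bounded variation can be made deterministic and robust with little change in risk (Thm. 1).
- **Matching lower bound.** For $\delta\ge C\delta_\star$, there is a population on which every Borel ε-WDF classifier is nearly constant (Thm. 2). Neither constant depends on $d,m,\varepsilon,p$ or $q$.
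- **Optimal rounding.** A $[0,1]$-valued function can be rounded to a set, changing $m$ bounded linear statistics by at most $\varepsilon$, at an added perimeter of $O(\kappa_d(n(m,\varepsilon)))$ (Thm. 3). This order is optimal for all $d$, $m$ and small $\varepsilon$ (Thm. 4).

All proofs are in the appendix.

### 1.1 Related Work

Wasserstein-robust fairness constraints were studied by Taskesen et al. (2020) and Wang et al. (2021), and large families of overlapping groups by Kearns et al. (2018). For a fixed classifier with mass near its boundary, the robustness penalty has order $\delta^{q/(q+1)}$ (Yang & Gao, 2022; Ehyaei et al., 2025, Thm. 6). This explains the power of $\varepsilon$ in the numerator of (1). For a single constraint, our lower bound is an isoperimetric obstruction of the kind found by Fawzi et al. (2018). Our main task is to identify the denominator.

Randomization can be removed while preserving finitely many integrals (Dvoretzky et al., 1951), and Cotter et al. (2019) give approximate versions for classifiers. These results do not bound the perimeter. On an interval, boundary size is the number of cuts in consensus halving (Hobby & Rice, 1965; Alon & Graur, 2020). In fixed dimension, the polynomial ham sandwich theorem (Stone & Tukey, 1942) bisects $m$ measures on the cube with area $C_dm^{1/d}$ (see Gromov, 2003; Guth, 2009), and coloring a grid by the theorem of Spencer (1985) accounts for the quantity $n(m,\varepsilon)$.

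The closest dimension-free bound we know combines polynomial bisection with Kane (2011). It bisects $\binom{d+r}{r}-1$ measures with Gaussian perimeter $O(r)$. For $r\le d$, Theorem 3 improves this to the optimal $O(\sqrt r)$. It also covers arbitrary starting functions and every tolerance.

Our proofs borrow several ideas. We localize a measure under linear constraints (Lovász & Simonovits, 1993; Gromov, 2003) using linear tilts (Eldan, 2013; Chen & Eldan, 2022), and we freeze nearly tight constraints as in Lovett & Meka (2015). The passage from small perimeter to spectral concentration follows Ledoux (1994) and Klivans et al. (2008). We also use Gaussian smoothing of classifiers (Cohen et al., 2019) and the small-ball method (Mendelson, 2015).

## 2 Background and Foundations

**Data Model.** Let $d\ge2$. Throughout, $(\mathcal X,\mu)$ is either $[0,1]^d$ with the uniform law or $\mathbb R^d$ with the standard Gaussian law. Distances are Euclidean. Unmarked integrals and function norms refer to $\mu$, and $\nu f$ means $\int f\,d\nu$.

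The population $P$ is the law of $(X,A,Y)\in\mathcal X\times\mathcal A\times\{0,1\}$, where $\mathcal A$ is finite. The empirical law of $N$ independent draws is $P^N$. A *classifier* is a Borel map $h:\mathcal X\to\{0,1\}$, and a *randomized rule* is a Borel map $u:\mathcal X\to[0,1]$. The risk is $\mathcal R(P,u)=\mathbb E_P|u(X)-Y|$.

**Fairness Notions.** A group is a set $S\subseteq\mathcal A\times\{0,1\}$, and $P_S$ is the law of $X$ given $(A,Y)\in S$. Constraint $i\in[m]$ compares two disjoint groups:

$$
\mathcal F_i(P,u)=P_{S_0^i}u-P_{S_1^i}u .
$$

Groups in different constraints may overlap. This includes demographic parity and equalized odds for any number of attributes.

**Ambiguity Set.** Fix $q\in[1,\infty]$, with $1/\infty=0$. As in Ehyaei et al. (2025), only features move. Thus $Q\in\mathcal B_\delta(P)$ if there is a coupling of $(X,A,Y)\sim P$ and $(X',A,Y)\sim Q$ in which $|X-X'|$ has $L^q$ norm at most $\delta$. A classifier is *ε-WDF for $P$* if

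$$
\sup_{Q\in\mathcal B_\delta(P)}\|\mathcal F(Q,h)\|_\infty\le\varepsilon .
$$

**Variation and Perimeter.** For a randomized rule $u$, let $\mathrm{TV}(u)$ be the infimum of $\liminf_j\int|\nabla u_j|$ over Lipschitz rules $u_j\to u$ in $L^1$. For Lipschitz $u$ it equals $\int|\nabla u|$. We write $\mathrm{Per}(E)=\mathrm{TV}(\mathbf 1_E)$. This is the relative perimeter on the cube and the Gaussian perimeter on $\mathbb R^d$. We abbreviate $\kappa=\kappa_d$ and set $n(m,0)=m$.

## 3 The Feasibility Threshold

**Definition 1 (Non-Trivial Classifier).** For $0<\alpha<1/2$, a classifier is *α-non-trivial* if $\alpha\le\mathbb E_Ph(X)\le1-\alpha$.

**Assumption.**

(i) **Group Size:** every $S_b^i$ has probability at least $p$, where $0<p\le1/2$.

(ii) **Bounded Density:** the law of $X$ and every $P_{S_b^i}$ have densities at most $L$ with respect to $\mu$.

The densities need not be smooth.

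**Theorem 1 (Feasibility Below the Threshold).** *There is $c=c(L)>0$ with the following property. Let $P$ satisfy (i) and (ii), let $0<\varepsilon\le1$, and let $u$ be a randomized rule of finite variation. If*

$$
\delta\le\frac{c\,p^{1/q}\varepsilon^{1+1/q}}{\mathrm{TV}(u)+\kappa(n(m,\varepsilon))},
$$

*then some classifier $h$, obtained by thresholding a smooth function, satisfies*

$$
\|\mathcal F(Q,h)-\mathcal F(P,u)\|_\infty\le\varepsilon,\qquad
|\mathcal R(Q,h)-\mathcal R(P,u)|\le\varepsilon,\qquad
|\mathbb E_Qh-\mathbb E_Pu|\le\varepsilon
$$

*for all $Q\in\mathcal B_\delta(P)$. Almost surely, the same holds for all $Q\in\mathcal B_\delta(P^N)$ once $N$ is large enough.*

Taking $u\equiv1/2$ gives an ε-WDF classifier with acceptance rate $1/2\pm\varepsilon$ whenever $\delta\le c\delta_\star$. The next theorem shows that this radius can be improved by at most a constant factor.

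**Theorem 2 (Collapse Above the Threshold).** *For each $0<\alpha<1/2$ there are $C,\varepsilon_0>0$, depending only on $\alpha$, with the following property. For all $d,m,p,q$ and $0<\varepsilon\le\varepsilon_0$, there is a population $P$ with $X\sim\mu$ and $m$ demographic parity constraints, satisfying (i) and (ii) with $L=2$, such that*

$$
\delta\ge C\delta_\star\quad\Longrightarrow\quad
\text{no }\alpha\text{-non-trivial classifier is }\varepsilon\text{-WDF for }P .
$$

*Almost surely, for all large $N$, none is ε-WDF for $P^N$ either.*

The labels in this example are arbitrary. If they are balanced, every feasible classifier has error at least $1/2-\alpha$, even when a halfspace predicts $Y$ perfectly. When $p=1/2$, the example consists of $m$ balanced binary attributes.

To read off the threshold we need the growth of $\kappa$. Estimates of this kind are known (Kühn et al., 2016), and we include a short proof.

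**Proposition 1 (Growth of $\kappa$).** *We have $\kappa_d(n)=1$ for $n\le d$. With absolute constants,*

$$
\kappa_d(n)\asymp\sqrt{\frac{\log n}{\log(2d/\log n)}}\quad(d\le n\le2^d),
\qquad
\kappa_d(n)\asymp\sqrt d\,n^{1/d}\quad(n\ge2^d).
$$

| Regime | Order of $\delta_\star/(p^{1/q}\varepsilon^{1+1/q})$ |
|---|---|
| $n(m,\varepsilon)\le d$ | $1$ |
| $n(m,\varepsilon)=d^r$ with $1\le r\le\sqrt d$ | $r^{-1/2}$ |
| $d$ fixed, $m\le\varepsilon^{-2}$ | $m^{-1/d}$ |
| $d$ fixed, $m\ge\varepsilon^{-2}$ | $\varepsilon^{2/d}\log^{-1/d}(e+m\varepsilon^2)$ |

High dimension therefore helps: polynomially many constraints reduce the feasible radius by only a constant factor. In fixed dimension, the cost of additional constraints changes from polynomial to logarithmic at $m\approx\varepsilon^{-2}$.

**Remark 1 (Disjoint Groups).** The proof of Theorem 1 counts only distinct groups. When $p=1/(2m)$, the groups in Theorem 2 can be taken disjoint. Hence demographic parity among an even number $k$ of equally large groups has threshold of order $k^{-1/q}\varepsilon^{1+1/q}/\kappa(n(k,\varepsilon))$.

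## 4 Rounding with Optimal Perimeter

Theorem 1 rests on a geometric statement.

**Theorem 3 (Rounding).** *There is an absolute constant $C_0\ge1$ with the following property. For every randomized rule $u$ of finite variation, all measurable $f_1,\dots,f_m:\mathcal X\to[-1,1]$ and every $\varepsilon\in[0,1]$, there is a Borel set $E$ with*

$$
\max_i\Big|\int(\mathbf 1_E-u)f_i\Big|\le\varepsilon,
\qquad
\mathrm{Per}(E)\le\mathrm{TV}(u)+C_0\,\kappa(n(m,\varepsilon)).
$$

*For $\varepsilon=0$, the $f_i$ may be arbitrary integrable functions.*

We push $u$ toward $\{0,1\}$ using the sine of a random wave. Averaging over the wave preserves all statistics but makes no progress. Fixing one wave makes progress but disturbs the statistics. The next lemma removes most of the randomness while keeping the averages.

**Lemma 1 (Localization).** *Let $\gamma_R$ be the standard Gaussian law on $\mathbb R^D$ conditioned on a centered ball of radius $R$ and mass at least $1/2$. Let $T_1,\dots,T_m:\mathbb R^D\to[-1,1]$ be odd and $\sigma$-Lipschitz, let $Z_1,\dots,Z_J$ be continuous, and let $0<\eta\le1$. Then there is a probability measure $\nu$ on the ball with $|\nu T_i|\le\eta$ for all $i$, with $\nu Z_j=\gamma_RZ_j$ for all $j$, and with*

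$$
\operatorname{tr}\operatorname{Cov}(\nu)\le\min\{m,\,4me^{-\eta^2/(8\sigma^2)}\}+J+2 .
$$

The bound does not depend on $D$. We measure progress by $\Psi(u)=\int\sqrt{u(1-u)}$, which vanishes exactly on indicators.

**Lemma 2 (Partial Rounding).** *Let $u$ be a Lipschitz rule with $\Psi(u)\le w$, where $w>0$. Let $|f_i|\le1$ and $0<\eta\le1$. Suppose the positive integer $\ell$ satisfies*

$$
\min\{m,\,4me^{-2\ell\eta^2/w}\}+6\le\ell w/2 .
\tag{2}
$$

*Then there is a Lipschitz rule $u'$ with*

$$
\max_i\Big|\int(u'-u)f_i\Big|\le\eta,\qquad
\Psi(u')\le0.98\,w,\qquad
\mathrm{TV}(u')\le\mathrm{TV}(u)+2\pi w\,\kappa(\ell).
$$

We iterate with $\ell$ of order $n(m,\varepsilon)/w$. Since $\kappa(\ell)$ grows at most like $\sqrt\ell$, the added variation is bounded by a geometric series.

## 5 Constraints That Force a Large Boundary

**Theorem 4 (Hard Constraints).** *For each $0<\alpha\le1/4$ there are $c,\varepsilon_1>0$, depending only on $\alpha$, with the following property. For all $d,m$ and $0\le\varepsilon\le\varepsilon_1$, there are smooth mean-zero functions $f_1,\dots,f_m:\mathcal X\to[-1,1]$ such that every randomized rule $u$ with*

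$$
\operatorname{Var}_\mu(u)\ge\alpha,\qquad\max_i\Big|\int uf_i\Big|\le\varepsilon
$$

*has $\mathrm{TV}(u)\ge c\,\kappa(n(m,\varepsilon))$.*

Adding the constant function as one more test shows that Theorem 3 is sharp already at $u\equiv1/2$, for all small $\varepsilon$. For Theorem 2, we give the two groups in constraint $i$ the densities $1\pm f_i$.

It remains to connect boundary size with the Wasserstein ball. Define the boundary layer

$$
\partial_th=\{x\in\mathcal X:\ h(x')\ne h(x)\text{ for some }x'\in\mathcal X\text{ with }|x-x'|<t\}.
$$

The next lemma is a coarse form of the margin formulas of Ehyaei et al. (2025). It holds for every population, including empirical ones.

**Lemma 3 (Boundary Layer).**

(a) *Let $Q\in\mathcal B_\delta(P)$, $t>\delta$ and $P(S)>0$. Under the defining coupling,*

$$
\Pr(h(X)\ne h(X')\mid S)\le P_S(\partial_th)+(\delta/t)^q/P(S),
$$

*where the last term is zero for $q=\infty$.*

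(b) *If $h$ is ε-WDF for $P$ and $S$ is one of the groups $S_b^i$, then $P_S(\partial_th)\le4\varepsilon$ for all $t\le\delta/(3\varepsilon P(S))^{1/q}$.*

## 6 Discussion

Under Assumptions (i) and (ii), the feasibility of ε-WDF extends to balanced classifiers up to radius of order $\delta_\star$, and in general no further. Beyond that radius, a failed audit need not reflect a flaw in the model, because every non-trivial classifier may fail. The obstruction comes from determinism: a fair coin has zero disparity under every shift.

The threshold is a worst case over group structures, and a particular population may allow a larger radius. Theorem 1 proves existence. It does not provide an efficient algorithm or place $h$ in a prescribed parametric family. Our statements about $P^N$ are asymptotic in $N$, and we have not optimized the constants. The threshold for general log-concave feature laws is left open.

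## A Theoretical Supplement

### A.1 Standard Facts

**(F1)** A probability density proportional to $e^{-|g|^2/2}$ times a log-concave function has covariance at most $I$ (Brascamp & Lieb, 1976).

**(F2)** A $\sigma$-Lipschitz function $T$ of a standard Gaussian vector satisfies $\operatorname{Var}T\le\sigma^2$ and $\mathbb Ee^{\beta(T-\mathbb ET)}\le e^{\beta^2\sigma^2/2}$ for all real $\beta$ (Boucheron et al., 2013).

**(F3)** Let $g_1,\dots,g_m$ be independent copies of $g$, let $\xi_i$ be independent random signs, and let $\psi$ be $K$-Lipschitz with $\psi(0)=0$. For a bounded separable class of functions $T$, symmetrization and contraction (Boucheron et al., 2013) give

$$
\mathbb E\sup_T\Big[\mathbb E\psi(T(g))-\frac1m\sum_i\psi(T(g_i))\Big]\le2K\,\mathbb E\sup_T\frac1m\sum_i\xi_iT(g_i).
$$

**(F4)** TV is lower semicontinuous in $L^1$, and a sequence of rules with bounded TV has an $L^1$-convergent subsequence (Ambrosio et al., 2000). In the Gaussian case, apply compactness on an increasing sequence of balls.

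### A.2 Regularity of the Scales

For integers $\ell\ge n\ge1$ and $K\ge1$,

$$
\kappa(\ell)\le6\sqrt{\ell/n}\;\kappa(n),
\qquad
\kappa(n(Km,\varepsilon/K))\le6K\,\kappa(n(m,\varepsilon)).
\tag{3}
$$

For the first bound, put $b=\lceil\sqrt{\ell/n}\rceil$. As $k$ runs over the $n$ shortest nonzero vectors and $0\le i,j<b$, the vectors $bk+(i,j,0,\dots,0)$ are distinct and nonzero. There are $b^2n\ge\ell$ of them, each of length at most $3b\kappa(n)$. The second bound follows because $n(Km,\varepsilon/K)\le K^2n(m,\varepsilon)$.

### A.3 Smoothing and Spectral Concentration

Let $Z$ be standard Gaussian in $\mathbb R^d$ and let $0<s\le1$. On the cube, extend $u$ evenly and 2-periodically in each coordinate, and put $H_su(x)=\mathbb Eu(x+sZ)$. In Gaussian space, put $H_su(x)=\mathbb Eu(x\cos s+Z\sin s)$.

For $k\in\mathbb Z_{\ge0}^d$, let $e_k$ be the normalized function $\prod_j\cos(\pi k_jx_j)$ on the cube, and the normalized Hermite polynomial in Gaussian space. Put $\deg k=|k|^2$ in the first case and $\deg k=\sum_jk_j$ in the second. The $e_k$ form an orthonormal basis. Write $\hat u_k=\int ue_k$.

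**Lemma 4 (Smoothing).** *For every randomized rule $u$, the function $H_su$ is smooth and $1/s$-Lipschitz, and $\|u-H_su\|_1\le s\,\mathrm{TV}(u)$. Moreover, for every $r>0$,*

$$
\sum_{\deg k\ge r^2}\hat u_k^2\le3\,\mathrm{TV}(u)/r .
\tag{4}
$$

*In particular, $\operatorname{Var}_\mu(u)\le3\,\mathrm{TV}(u)$.*

*Proof.* Differentiating the Gaussian kernel proves smoothness and bounds each directional derivative by $1/s$, or by $\cot s\le1/s$.

Let $X$ be uniform on the period torus, or Gaussian, and independent of $Z$. Put $X_\tau=X+\tau Z$, or $X_\tau=X\cos\tau+Z\sin\tau$, respectively. Then $X_\tau$ has the law of $X$, and $\dot X_\tau$ is standard Gaussian and independent of $X_\tau$. For Lipschitz $u$,

$$
\|u-H_su\|_1\le\int_0^s\mathbb E|\nabla u(X_\tau)\cdot\dot X_\tau|\,d\tau\le s\,\mathrm{TV}(u).
$$

The general case follows by approximation, since $H_s$ contracts $L^1$.

Finally, $e_k$ is an eigenfunction of $H_s$ with eigenvalue $e^{-\pi^2s^2\deg k/2}$ or $(\cos s)^{\deg k}$. Both lie in $[0,e^{-s^2\deg k/2}]$. For $r\ge1$ and $s=1/r$,

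$$
(1-e^{-1/2})\sum_{\deg k\ge r^2}\hat u_k^2\le\int u(u-H_su)\le\mathrm{TV}(u)/r .
$$

The case $r<1$ follows from $r=1$. ∎

**Lemma 5 (Size of the Low Spectrum).** *Let $0<\alpha<1$ and $M=\lceil2e^{1+2/\alpha}\rceil$. For an integer $\ell\ge1$, put $r=\kappa(\ell)/(3M)$ and $\Lambda=\{k\ne0:\deg k<r^2\}$. Then $\sum_{k\in\Lambda}e_k^2\le2\ell/\alpha$ outside a set of measure at most $\alpha/2$.*

*Proof.* On the cube, $|\Lambda|<\ell$, and Markov's inequality applies.

In Gaussian space, assume $\Lambda\ne\emptyset$ and put $b=\lfloor r^2\rfloor\ge1$. Mehler's formula states that, for $0<\rho<1$,

$$
\sum_k\rho^{\deg k}e_k(x)^2=(1-\rho^2)^{-d/2}e^{\rho|x|^2/(1+\rho)} .
$$

Take $\rho=b/(b+d)$. The set $|x|^2\le2d/\alpha$ has measure at least $1-\alpha/2$, and on it

$$
\sum_{k\in\Lambda}e_k(x)^2\le(1+d/b)^b(1+b/d)^{d/2}e^{2\min(b,d)/\alpha}
\le\begin{cases}(Md/b)^b,&b\le d,\\(M\sqrt{b/d})^d,&b>d.\end{cases}
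$$

There are at least this many nonzero vectors in $\mathbb Z_{\ge0}^d$ of length at most $2M\sqrt b$. For $b\le d$, choose $b$ coordinates and fill them from $\{1,\dots,M\}$. For $b>d$, fill all coordinates from $\{1,\dots,\lceil M\sqrt{b/d}\rceil\}$. Since $2M\sqrt b<\kappa(\ell)$, the number of these vectors is less than $\ell$. ∎

## B Proofs

**Proof of Proposition 1.** The case $n\le d$ is immediate. Let $\mathcal N(r)$ count the nonzero $k\in\mathbb Z_{\ge0}^d$ with $|k|^2\le r$. For integers $1\le r\le d$,

$$
\mathcal N(4r)\ge2^r\binom dr\ge(2d/r)^r,
\qquad
\mathcal N(r)\le\binom{d+r}r\le(2ed/r)^r .
$$

Let $d\le n\le2^d$. Put $x=\log n$, $y=\log(2d/x)\ge1$ and $r_0=x/y$, so that $1/3\le r_0\le x\le d$.

For the upper bound, take $r=\min\{d,\lceil7r_0\rceil\}\le10r_0$. Then $r\log(2d/r)\ge x$. This is clear if $r=d$. Otherwise it follows from $\log(2d/r)\ge\max\{\log2,\,y-\log10\}\ge y/7$. Hence $\kappa(n)^2\le40r_0$.

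For the lower bound, suppose $r=\kappa(n)^2<r_0$. Then $x\le r\log(2ed/r)\le ry(2+\log(r_0/r))$, which forces $r_0/r\le4$.

Now let $n\ge2^d$. The vectors in $\{1,\dots,\lceil n^{1/d}\rceil\}^d$ give $\kappa(n)\le2\sqrt d\,n^{1/d}$. Unit cubes at the $n$ shortest vectors fit in a ball of radius $\kappa(n)+\sqrt d$, so comparing volumes gives $\kappa(n)+\sqrt d\ge c\sqrt d\,n^{1/d}$. The previous case gives $\sqrt d\le C\kappa(n)$, which completes the proof. ∎

**Proof of Lemma 1.** Put $\beta=\eta/(2\sigma^2)$ and $Z_0=\sum_i\cosh(\beta T_i)$. Each $T_i$ has Gaussian mean zero, so (F2) gives $\gamma_RZ_0\le2me^{\beta^2\sigma^2/2}$.

Let $\mathcal M$ be the set of probability measures $\nu$ such that:

- $d\nu/d\gamma_R$ is a finite product of affine functions that are positive on the ball;
- $|\nu T_i|\le\eta$ for all $i$;
- $\nu Z_j=\gamma_RZ_j$ for $0\le j\le J$.

This set contains $\gamma_R$. Put $\theta_0=\eta/(4R)$. Choose $\nu\in\mathcal M$, with mean $\bar g$ and covariance $\Sigma$, so that $\operatorname{tr}\Sigma$ is within $(\theta_0/D)^2$ of its infimum over $\mathcal M$. By (F1), $\Sigma\preceq I$.

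Call $i$ *tight* if $|\nu T_i|\ge\eta/2$. By Jensen's inequality, the number $k$ of tight indices satisfies $\tfrac k2e^{\beta\eta/2}\le\nu Z_0$. Therefore

$$
k\le\min\{m,\,4me^{-\eta^2/(8\sigma^2)}\}.
$$

Let $V$ be the orthogonal complement of the vectors $\nu[(g-\bar g)T_i]$ for tight $i$ and $\nu[(g-\bar g)Z_j]$ for $0\le j\le J$. Its codimension is at most $k+J+1$. For $\theta\in V$ with $|\theta|=\theta_0$, define

$$
\nu^\pm(dg)=(1\pm\langle\theta,g-\bar g\rangle)\,\nu(dg).
$$

On the ball, $|\langle\theta,g-\bar g\rangle|\le\eta/2$. Thus $\nu^\pm$ are probability measures. They preserve the means of all $Z_j$ and all tight $T_i$, and they change the mean of any other $T_i$ by at most $\eta/2$. Hence $\nu^\pm\in\mathcal M$.

These two measures average to $\nu$ and have means $\bar g\pm\Sigma\theta$. The average of their covariance traces is therefore $\operatorname{tr}\Sigma-|\Sigma\theta|^2$. The choice of $\nu$ forces $|\Sigma\theta|\le\theta_0/D$.

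Compute $\operatorname{tr}\Sigma$ in an orthonormal basis adapted to $V$. Each basis vector in $V$ contributes at most $1/D$, and each other one at most $1$. So $\operatorname{tr}\Sigma\le k+J+2$. ∎

**Proof of Lemma 2.** Let $y(x)=x$ on the cube. In Gaussian space, let $y$ apply the standard normal distribution function to each coordinate. In both cases $y$ is 1-Lipschitz and maps $\mu$ to the uniform law.

Let $k_1,\dots,k_\ell$ be the $\ell$ shortest nonzero vectors in $\mathbb Z_{\ge0}^d$. For $g\in\mathbb R^{2\ell}$, define

$$
G_g(x)=\ell^{-1/2}\sum_{j=1}^\ell\big[g_j\cos(2\pi k_j\cdot y(x))+g_{\ell+j}\sin(2\pi k_j\cdot y(x))\big].
$$

Orthogonality gives $\|G_g\|_2^2=|g|^2/(2\ell)$. For standard Gaussian $g$ and each fixed $x$, we have $G_g(x)\sim N(0,1)$ and $\mathbb E|\nabla G_g(x)|\le2\pi\kappa(\ell)$.

Put $\phi=u(1-u)$ and $\omega=\sqrt\phi\le1/2$. Define the following functions of $g$:

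$$
T_i=\int\phi f_i\sin G_g,\qquad
Z_1=\int\omega(1-2u)\sin G_g,\qquad
Z_2=\int(1-2u)|\nabla u|\sin G_g,
$$

$$
Z_3=\int\omega\sin^2G_g,\qquad
Z_4=\int\phi\,|\nabla G_g| .
$$

The $T_i$ are odd and bounded by 1. Since $\|\phi\|_2^2\le w/8$, they are $\sigma$-Lipschitz with $\sigma^2=w/(16\ell)$. The Gaussian mean of $\sin^2G_g(x)$ is $(1-e^{-2})/2>0.4$. Hence, for large $R$,

$$
\gamma_RZ_1=\gamma_RZ_2=0,\qquad
\gamma_RZ_3\ge0.4\,\Psi(u),\qquad
\gamma_RZ_4\le2\pi w\,\kappa(\ell).
$$

Take $\nu$ from Lemma 1. By (2), $\operatorname{tr}\operatorname{Cov}(\nu)\le\ell w/2$. Set

$$
v(x)=\int\sin G_g(x)\,\nu(dg),\qquad u'=u+\phi v .
$$

The function $v$ is Lipschitz and $|v|\le1$, so $u'$ is a Lipschitz rule. Also $|\int(u'-u)f_i|=|\nu T_i|\le\eta$.

*Variation.* We have $\nabla u'=(1+(1-2u)v)\nabla u+\phi\nabla v$, and the coefficient of $\nabla u$ is nonnegative. Therefore

$$
\mathrm{TV}(u')\le\mathrm{TV}(u)+\nu Z_2+\nu Z_4\le\mathrm{TV}(u)+2\pi w\,\kappa(\ell).
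$$

*Progress.* Since sine is 1-Lipschitz,

$$
\int\operatorname{Var}_\nu(\sin G_g)\le\int\operatorname{Var}_\nu(G_g)=\frac{\operatorname{tr}\operatorname{Cov}(\nu)}{2\ell}\le\frac w4 .
$$

It follows that

$$
\int\omega v^2=\nu Z_3-\int\omega\operatorname{Var}_\nu(\sin G_g)\ge0.4\,\Psi(u)-w/8 .
$$

Write $u'(1-u')=\phi ab$, where $a=1+(1-u)v$ and $b=1-uv$. Then $a,b\ge0$, $a-b=v$ and $1\le a+b\le3$. Thus

$$
\sqrt{ab}=\frac{a+b}2-\frac{v^2}{2(\sqrt a+\sqrt b)^2}\le1+\frac{(1-2u)v}2-\frac{v^2}{12}.
$$

Multiply by $\omega$, integrate, and use $\nu Z_1=0$. This gives $\Psi(u')\le\frac{29}{30}\Psi(u)+\frac w{96}\le0.98\,w$. ∎

**Proof of Theorem 3.** First let $u$ be Lipschitz and $\varepsilon>0$. Put $n=n(m,\varepsilon)$ and, for $j\ge0$,

$$
w_j=0.98^j,\qquad\eta_j=\varepsilon w_j/50,\qquad\ell_j=\lceil1250\,n/w_j\rceil .
$$

Then $\sum_j\eta_j=\varepsilon$ and $2\ell_j\eta_j^2/w_j\ge n\varepsilon^2$. If $n<m$, the definition of $n$ gives $4me^{-n\varepsilon^2}\le4\varepsilon^{-2}\le4n$. So in all cases the left side of (2) is at most $10n$, and (2) holds for $(w_j,\eta_j,\ell_j)$.

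Starting from $u_0=u$, Lemma 2 produces rules $u_j$ with $\Psi(u_j)\le w_j$ and $|\int(u_j-u)f_i|\le\varepsilon$. By (3),

$$
\mathrm{TV}(u_j)-\mathrm{TV}(u)\le12\pi\sqrt{1251}\;\kappa(n)\sum_{i\ge0}\sqrt{w_i}=:C_0\,\kappa(n).
$$

By (F4), a subsequence converges in $L^1$. Its limit has $\Psi=0$, so it is the indicator of a set with the required properties.

Three further limits, each justified by (F4), finish the proof. For general $u$, use Lipschitz approximants whose variations tend to $\mathrm{TV}(u)$. For $\varepsilon=0$, let the tolerance tend to zero and use $n\le m$. For integrable $f_i$, apply the case $\varepsilon=0$ to rescaled truncations. ∎

**Proof of Theorem 4.** *Parameters.* Put $a=\alpha e^{-1/\alpha}/8$ and $\varepsilon_1=a/8$. Define $B$ by $\frac12\log B=1+8/a^2$, and set

$$
\varepsilon'=\max\{\varepsilon,B/\sqrt m\},\qquad\tau=8\varepsilon'/a,\qquad z=m\varepsilon'^2\ge B^2 .
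$$

If $\tau>1$, then $m<(8B/a)^2$, so $\kappa(m)$ is bounded in terms of $\alpha$. Lemma 4 gives $\mathrm{TV}(u)\ge\alpha/3$, and we may take $f_i=0$.

Assume $\tau\le1$ and put $\ell=\lfloor\log z/(4\tau^2)\rfloor$. Then

$$
\max\{8/a^2,\ \tfrac18\log z\}\le\tau^2\ell\le\tfrac14\log z .
\tag{5}
$$

In particular, $\ell\ge a^2\log z/(512\,\varepsilon'^2)$. If $\varepsilon'=\varepsilon$, this is at least a constant times $\varepsilon^{-2}\log(e+m\varepsilon^2)$. Otherwise it is at least a constant times $m$. By (3), $\kappa(\ell)\ge c(\alpha)\,\kappa(n(m,\varepsilon))$.

Take $M$ and $\Lambda$ from Lemma 5, and let $\Pi$ be the orthogonal projection onto the span of $\{e_k:k\in\Lambda\}$. Define

$$
\mathcal W=\{v:\ |v|\le1,\ \|v\|_2^2\ge\alpha,\ \|v-\Pi v\|_2\le a\}.
$$

We construct $m$ tests that detect every member of $\mathcal W$. If $\mathcal W$ is empty, take $f_i=0$ and go to the last step.

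*One random test.* For standard Gaussian $g\in\mathbb R^\Lambda$, put

$$
G_g=\ell^{-1/2}\sum_{k\in\Lambda}g_ke_k,\qquad T_v(g)=\int v\sin G_g .
$$

By Lemma 5, the variance $\sigma(x)^2$ of $G_g(x)$ is at most $2/\alpha$ outside a set of measure $\alpha/2$.

Fix $v\in\mathcal W$ and let $b=\tau\sqrt\ell\,(\hat v_k)_{k\in\Lambda}$. Then $|b|^2\le\tau^2\ell$ and $G_{g+b}=G_g+\tau\Pi v$. Using $v\sin(\tau v)\ge\tau v^2/2$, we get

$$
\mathbb ET_v(g+b)=\int ve^{-\sigma^2/2}\sin(\tau\Pi v)
\ge\frac\tau2\int v^2e^{-\sigma^2/2}-\tau a
\ge\frac{\tau\alpha e^{-1/\alpha}}4-\tau a=\tau a .
$$

The function $T_v$ is $\ell^{-1/2}$-Lipschitz. By (F2), (5) and Chebyshev's inequality, $T_v(g+b)\ge\tau a/2=4\varepsilon'$ with probability at least $1/2$. The likelihood ratio of $g+b$ to $g$ has second moment $e^{|b|^2}$. Cauchy–Schwarz therefore gives

$$
\Pr(T_v(g)\ge4\varepsilon')\ge\tfrac14e^{-|b|^2}\ge\tfrac14z^{-1/4}.
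\tag{6}
$$

*All of $\mathcal W$ at once.* Let $\psi$ equal 0 below $2\varepsilon'$, equal 1 above $4\varepsilon'$, and be linear in between. Draw $g_1,\dots,g_m$ independently. Since $|v|\le1$,

$$
\mathbb E\sup_{v\in\mathcal W}\frac1m\sum_i\xi_iT_v(g_i)\le\mathbb E\Big\|\frac1m\sum_i\xi_i\sin G_{g_i}\Big\|_1\le m^{-1/2}.
$$

By (F3) and (6), some realization satisfies

$$
\frac1m\sum_i\psi(T_v(g_i))\ge\tfrac14z^{-1/4}-z^{-1/2}>0\qquad\text{for all }v\in\mathcal W .
$$

So each $v\in\mathcal W$ has $T_v(g_i)>2\varepsilon'$ for some $i$. Define $f_i=\frac12\big(\sin G_{g_i}-\int\sin G_{g_i}\big)$.

*Conclusion.* Let $u$ satisfy the hypotheses and put $v=u-\int u$. If $v\in\mathcal W$, then $\int uf_i=T_v(g_i)/2>\varepsilon$ for some $i$, a contradiction. Hence $\|v-\Pi v\|_2>a$, and (4) gives $a^2<9M\,\mathrm{TV}(u)/\kappa(\ell)$. ∎

**Proof of Lemma 3.** For (a), a changed decision requires $X\in\partial_th$ or $|X-X'|\ge t$. Apply Markov's inequality to the second event.

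For (b), suppose $P_S(\partial_th)>4\varepsilon$. Then one decision class meets $\partial_th$ in $P_S$-mass greater than $2\varepsilon$. Select a portion of these members of $S$ with conditional mass in $(2\varepsilon,3\varepsilon]$, and move each by less than $t$ into the other class. The destinations can be chosen measurably from a countable dense subset of that class.

The resulting law lies in $\mathcal B_\delta(P)$. The other group in constraint $i$ is untouched, so $\mathcal F_i$ changes by more than $2\varepsilon$. Its old and new values cannot both lie in $[-\varepsilon,\varepsilon]$. ∎

**Proof of Theorem 1.** Let $\rho$ be the density of $X$. Put $K=\lceil20L\rceil$ and $\varepsilon'=\varepsilon/K$. Apply Theorem 3 with tolerance $\varepsilon'$ to the $2m+2$ functions

$$
\frac1L\frac{dP_{S_b^i}}{d\mu},\qquad\frac\rho L,\qquad\frac\rho L\big(1-2P(Y=1\mid X=\cdot\,)\big).
$$

They determine the group acceptance rates, the overall acceptance rate and the risk. By (3), the resulting set $E$ satisfies

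$$
\mathrm{Per}(E)\le\Gamma:=\mathrm{TV}(u)+6KC_0\,\kappa(n(m,\varepsilon)).
$$

Put $s=\varepsilon'/\Gamma$, $t=s/4$, $v=H_s\mathbf 1_E$ and $h=\mathbf 1\{v\ge1/2\}$. By Lemma 4, $v$ is $1/s$-Lipschitz and $\|v-\mathbf 1_E\|_1\le\varepsilon'$. Where $h\ne\mathbf 1_E$, we have $|v-\mathbf 1_E|\ge1/2$. On $\partial_th$, we have $|v-1/2|\le1/4$ and hence $|v-\mathbf 1_E|\ge1/4$. Therefore

$$
\|h-\mathbf 1_E\|_1\le2\varepsilon',\qquad\mu(\partial_th)\le4\varepsilon' .
$$

Under $P$, each of the $2m+2$ statistics of $h$ is thus within $3L\varepsilon'\le3\varepsilon/20$ of that of $u$.

For small enough $c(L)$, the hypothesis gives $\delta\le t(p\varepsilon)^{1/q}/40$. Apply Lemma 3(a) to each group and to the whole population. Passing to any $Q\in\mathcal B_\delta(P)$ changes each statistic by at most $4L\varepsilon'+\varepsilon/40$. The total error is below $0.4\varepsilon$ for each statistic, and below $0.8\varepsilon$ for each disparity.

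For this fixed $h$, the estimates involve only finitely many probabilities. The strong law of large numbers and the remaining slack give the claim for $P^N$. ∎

**Proof of Theorem 2.** Take $f_1,\dots,f_m$ from Theorem 4 with variance parameter $\alpha/8$ and tolerance $4\varepsilon$. Let $\varepsilon_0=\min\{\varepsilon_1/4,\ \alpha/10\}$.

Let $X\sim\mu$. Given $X=x$, draw $A_1,\dots,A_m\in\{0,1,*\}$ independently, with

$$
P(A_i=0\mid x)=p(1+f_i(x)),\qquad P(A_i=1\mid x)=p(1-f_i(x)).
$$

The groups $S_b^i=\{A_i=b\}$ have mass $p$ and densities $1\pm f_i$, so (i) and (ii) hold with $L=2$. Independence is not used below. In particular, when $p=1/(2m)$ the $2m$ groups can instead be made disjoint.

It suffices to treat $\delta=C\delta_\star$. Put $t=\delta/(2(6p\varepsilon)^{1/q})$. Let $\tilde P$ be any population such that, for every $S=S_b^i$,

$$
0<\tilde P(S)\le2p,\qquad W_1(\tilde P_S,P_S)\le\varepsilon t .
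$$

This holds for $P$, and almost surely for $P^N$ when $N$ is large. Suppose that $h$ is α-non-trivial and ε-WDF for $\tilde P$.

*The boundary layer is small.* Lemma 3(b) gives $\tilde P_S(\partial_{2t}h)\le4\varepsilon$. The function $(1-\operatorname{dist}(\cdot,\partial_th)/t)_+$ is $1/t$-Lipschitz and lies between the indicators of $\partial_th$ and $\partial_{2t}h$. Hence $P_S(\partial_th)\le5\varepsilon$. Since $\mu$ is the average of $P_{S_0^1}$ and $P_{S_1^1}$, also $\mu(\partial_th)\le5\varepsilon$.

*A nearby rule has small variation.* Let $u$ be the truncation to $[0,1]$ of

$$
\frac12+\frac{\operatorname{dist}(x,\{h=0\})-\operatorname{dist}(x,\{h=1\})}{2t}.
$$

This function is $1/t$-Lipschitz, equals $h$ outside $\partial_th$, and satisfies $|u-h|\le1/2$. Its gradient vanishes almost everywhere on $\{u\in\{0,1\}\}$, so $\mathrm{TV}(u)\le5\varepsilon/t$.

*The rule meets the hypotheses of Theorem 4.* We have $\operatorname{Var}_\mu(h)\ge\alpha/2$ and $\|u-h\|_2^2\le5\varepsilon/4\le\alpha/8$. Therefore $\operatorname{Var}_\mu(u)\ge\alpha/8$. For every group $S$,

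$$
|P_Su-\tilde P_Sh|\le|P_Su-\tilde P_Su|+\tilde P_S|u-h|\le3\varepsilon .
$$

It follows that $2|\int uf_i|=|\mathcal F_i(P,u)|\le7\varepsilon$.

Theorem 4 and (3) now give

$$
5\varepsilon/t\ge c\,\kappa(n(m,4\varepsilon))\ge\frac c{24}\,\kappa(n(m,\varepsilon)).
$$

Thus $\delta=2t(6p\varepsilon)^{1/q}\le(1440/c)\,\delta_\star$. Choosing $C>1440/c$ gives a contradiction. ∎
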